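# Testing total positivity in Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to powers of $\log p$, the minimax separation rate for testing whether a centered $p$-variate Gaussian distribution is $\mathrm{MTP}_2$, or signed $\mathrm{MTP}_2$, from $n$ observations. The result holds for every $n$ and all large $p$, with no assumption on sparsity or conditioning. Separation is measured by an invariant squared distance to which each direction contributes at most one. The rate equals $p$, $(p/n)^{3/2}$, $p/\sqrt n$ and $p^2/n$ in the four ranges delimited by $n=p^{1/3}$, $p^{1/2}$ and $p^2$. Thus about $p^{1/3}$ observations are needed to detect a violation in a small fixed fraction of all directions, although order $\log p$ observations suffice for estimation to the same accuracy. For $n\ge p$ the rate is attained by the likelihood ratio test, with a critical value that is valid in finite samples. For $n<p$ it is attained by a computationally inefficient test, whose analysis rests on the localization of electrical flows.

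## 1. Introduction

A Gaussian distribution with covariance matrix $\Sigma\succ0$ is *multivariate totally positive of order two* ($\mathrm{MTP}_2$) when $K=\Sigma^{-1}$ has no positive off-diagonal entry, that is, when $K$ is an *M-matrix* [14]. It is *signed* $\mathrm{MTP}_2$ when this holds after changing the signs of some variables [13]. We write $\mathcal M\subset\mathcal M^\pm$ for the two sets of $p\times p$ concentration matrices. For the Markov properties of $\mathrm{MTP}_2$ distributions, see [9].

Much of the appeal of these models is that they can be fitted with very little data. The maximum likelihood estimator (MLE) over $\mathcal M$ exists from two observations, as shown by Slawski and Hein [19] and by Lauritzen, Uhler and Zwiernik [15]. Soloff, Guntuboyina and Jordan [20] proved that its symmetrized Stein loss per variable is $O(\sqrt{\log p/n})$ when the correlations are bounded away from one.

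These guarantees presuppose the model. In their discussion, Lauritzen, Uhler and Zwiernik ask for reliable ways of checking it against a sample. For fixed $p$, the likelihood ratio statistic converges to a mixture of $\chi^2$-distributions whose weights depend on the unknown parameter; see [18], and [1] for binary variables. Universal inference [21] gives tests that are valid in finite samples. To our knowledge, no separation rate for this hypothesis was known when $p$ grows. Here we find it for all sample sizes.

We observe $n$ independent vectors from $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ is arbitrary, and $\mathcal C$ denotes either $\mathcal M$ or $\mathcal M^\pm$. For $A,B\succ0$, let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $B^{-1}A$ and put
$$
d(A,B)^2=\sum_{j=1}^p\Big(\frac{\lambda_j-1}{\lambda_j+1}\Big)^2,\qquad d(\Sigma,\mathcal C)=\inf_{K\in\mathcal C}d(\Sigma,K^{-1}).
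$$
When the $\lambda_j$ are bounded away from $0$ and $\infty$, $d^2$ is comparable to the Kullback–Leibler divergence. In general $d^2<p$, and a value of order $p$ means that the variance is wrong by a constant factor in a constant fraction of all directions.

Fix $\alpha\in(0,1/2)$. A test has *separation* $\rho$ if it has level $\alpha$ over $\{\Sigma^{-1}\in\mathcal C\}$ and power at least $1-\alpha$ whenever $d(\Sigma,\mathcal C)^2\ge\rho$. Let $\rho^*(n,p)$ be the infimum of the attainable separations, and define
$$
\Psi(n,p)=\begin{cases}
p, & n\le p^{1/3},\\
(p/n)^{3/2}, & p^{1/3}\le n\le p^{1/2},\\
p/\sqrt n, & p^{1/2}\le n\le p^2,\\
p^2/n, & n\ge p^2.
\end{cases}
$$

**Theorem 1.1.** *There are $c,C,p_0>0$, depending only on $\alpha$, such that for both choices of $\mathcal C$, all $p\ge p_0$ and all $n\ge1$,*
$$
c\,\Psi(n,p)/\log^{34}p\;\le\;\rho^*(n,p)\;\le\;C\,\Psi(n,p)\log^4p .
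$$
*Moreover, $\rho^*(n,p)\ge cp$ if $n\le p^{1/3}/\log^{23}p$.*

**Corollary 1.2.** *Let $\delta>0$ be sufficiently small and let $p$ be large. Up to powers of $\log p$:*

1. *For fixed $\delta$, $p^{1/3}$ observations are necessary and sufficient to detect all $\Sigma$ with $d(\Sigma,\mathcal C)^2\ge\delta p$.*
2. *$p^2/\delta^2$ observations are necessary and sufficient to detect all centered Gaussian distributions at total variation distance at least $\delta$ from the model.*

*Proof.* The first claim is immediate. By [8], the total variation distance between $\mathcal N(0,A)$ and $\mathcal N(0,B)$ is within absolute constant factors of $\min\{1,(\sum_j(\lambda_j-1)^2)^{1/2}\}$. It is therefore within constant factors of $\min\{1,d(A,B)\}$, which gives the second claim. ∎

At constant accuracy per variable, checking the model thus requires exponentially more data than fitting it. It is also much harder than testing a single covariance matrix, where the squared Frobenius separation is of order $p/n$ [5]. The next example explains informally where the exponent $1/3$ comes from.

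**Example 1.3.** Split the variables into unknown blocks of size $b$, with correlation $a>0$ within blocks and zero between them. This distribution is $\mathrm{MTP}_2$. Take $a\approx1/n$ and $b\approx\sqrt{np}$, which is about as large as the blocks can be while staying invisible. Only $p/b\approx\sqrt{p/n}$ eigenvalues of $\Sigma$ are far from one, yet $\|\Sigma-I\|_F^2\approx pba^2\approx(p/n)^{3/2}$. These few eigenvalues can imitate a violation of the same Frobenius norm that is spread over all directions. Its squared norm reaches order $p$ at $n\approx p^{1/3}$.

Section 2 treats the likelihood ratio test. In Section 3 we show that small margins control the large relative eigenvalues of two inverse M-matrices, so that Example 1.3 is essentially the worst case. Section 4 turns this into a test for $n\le p$. Section 5 contains the lower bounds and completes the proof of Theorem 1.1.

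Throughout, $p$ is sufficiently large, and $c,C$ are positive constants that depend at most on $\alpha$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms, $A_U$ for a principal submatrix, and $\delta_i$ for the $i$th unit vector.

## 2. Pairwise margins and the likelihood ratio test

We first collect some properties of $d$. It is symmetric, it is invariant under congruence and under inversion of both arguments, and
$$
d(A,B)=\|(A+B)^{-1/2}(A-B)(A+B)^{-1/2}\|_F .
$$
Passing to principal submatrices compresses the matrix inside the norm, so it does not increase $d$. We also use that $\|N^{-1/2}XN^{-1/2}\|_F$ is nonincreasing in $N\succ0$ for the order $\preceq$.

A *pair decomposition* of a matrix is a finite sum $\sum_eu_eu_e^T$ in which each $u_e$ has one or two nonzero entries, and a multiple of every $\delta_i$ occurs. It is *attractive* if two nonzero entries of the same $u_e$ always have opposite signs. The following fact is well known [3].

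**Lemma 2.1.** *Every $K\in\mathcal M^\pm$ has a pair decomposition. Consequently $K\preceq2\operatorname{diag}(K)$, and $\operatorname{tr}(KA)\le\operatorname{tr}(KB)$ whenever $A_U\preceq B_U$ for all $|U|=2$.*

*Proof.* After sign changes, $K\in\mathcal M$. Then $\phi=K^{-1}\mathbf 1$ is positive and
$$
K=\sum_{i<j}|K_{ij}|\phi_i\phi_j\Big(\frac{\delta_i}{\phi_i}-\frac{\delta_j}{\phi_j}\Big)\Big(\frac{\delta_i}{\phi_i}-\frac{\delta_j}{\phi_j}\Big)^T+\sum_i\frac{\delta_i\delta_i^T}{\phi_i}.
$$
Both consequences hold term by term. ∎

For $m\le n$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [7]. Let $S$ be the sample covariance matrix, let $n\ge C\log p$, and put $\varepsilon=C\sqrt{\log p/n}\le1/3$ and $k=\lfloor cn/\log p\rfloor\ge1$. By a union bound, for any $\Sigma$ and with probability at least $1-\alpha/4$,
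$$
\begin{aligned}
(1-\varepsilon)\Sigma_U&\prec S_U\prec(1+\varepsilon)\Sigma_U&&\text{for all }|U|=2,\\
\tfrac12\Sigma_U&\prec S_U\prec2\Sigma_U&&\text{for all }|U|\le2k .
\end{aligned}\tag{1}
$$

For $n\ge p$ the likelihood ratio statistic is $nT$, where
$$
T=\inf_{K\in\mathcal C}\{\operatorname{tr}(KS)-\log\det(KS)-p\}.
$$
Put $W=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $T_0=\operatorname{tr}W-\log\det W-p$. The distribution of $T_0$ depends only on $n$ and $p$. Let $t_\alpha$ be its upper $\alpha$-quantile.

**Proposition 2.2.** *For $n\ge p$, the test that rejects when $T>t_\alpha$ has separation $C\min\{p\sqrt{\log p/n},\;p^2/n\}$.*

*Proof.* Under the null hypothesis $T\le T_0$, so the test has level $\alpha$. For the power we use $\lambda-1-\log\lambda\ge c(\lambda-1)^2/(\lambda+1)^2$.

On the event (1), Lemma 2.1 gives $\operatorname{tr}(KS)\ge\operatorname{tr}((1-\varepsilon)K\Sigma)$ for all $K\in\mathcal C$. Since $\mathcal C$ is a cone,
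$$
T\ge c\,d(\Sigma,\mathcal C)^2+p\log(1-\varepsilon)+T_0-(\operatorname{tr}W-p).
$$
We have $\operatorname{Var}(\operatorname{tr}W)=2p/n$. By Bartlett's decomposition, $\operatorname{Var}(\log\det W)\le C\sum_{j=1}^p(n-j+1)^{-1}\le Cp^2/n$. Chebyshev's inequality now gives $T_0-(\operatorname{tr}W-p)\ge t_\alpha-Cp/\sqrt n$ with probability $1-\alpha/2$. This proves the first bound.

The second bound matters only for $n\ge p^2/\log p$. Then, with probability $1-\alpha/2$, we have $\|W-I\|\le1/2$ and $T_0\le\|W-I\|_F^2\le Cp^2/n$. In particular $t_\alpha\le Cp^2/n$. On this event $S+K^{-1}\preceq\frac32(\Sigma+K^{-1})$, so
$$
d(S,K^{-1})\ge\tfrac23\{d(\Sigma,K^{-1})-\|W-I\|_F\}.
$$
As $T\ge c\,d(S,\mathcal C)^2$, the second bound follows. ∎

## 3. Electrical flows and inverse M-matrices

Schild, Rao and Srivastava [17] showed that the entrywise absolute value of the transfer current matrix of a network on $p$ vertices has norm $O(\log^2p)$. Gurel-Gurevich, Nachmias and Sachdeva [11] improved this to $O(\log p)$. We need a version for general pair decompositions, together with the integral representation behind it. The heat kernel and entropy argument below is adapted from [11].

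**Lemma 3.1.** *Let $M=\sum_eu_eu_e^T$ be a pair decomposition and let $\kappa=2+2\log(2p)$. For any weights $w_e>0$ there is a random vector $x$ with*
$$
\mathbb E\,xx^T=M^{-1},\qquad \mathbb E\Big(\sum_ew_e|u_e^Tx|\Big)^2\le\kappa\|w\|^2 .
$$
*In particular, the matrix with entries $|u_e^TM^{-1}u_f|$ has norm at most $\kappa$.*

*Proof.* Suppose first that the decomposition is attractive. Let $\mu_i$ be the sum of $w_e^2$ over those $e$ with $(u_e)_i\ne0$. Scale $w$ so that $\sum_i\mu_i=1$; then $\|w\|^2\ge1/2$.

The minimizer of $\frac12\phi^TM\phi-\sum_i\mu_i\log\phi_i$ over positive vectors satisfies $\phi_i(M\phi)_i=\mu_i$. The lemma is invariant under positive diagonal scaling, so we may assume $M\mathbf 1=\mu$. Then $M=L+\operatorname{diag}(\mu)$ for a graph Laplacian $L$. Let
$$
h_t^z=\exp\{-t\operatorname{diag}(\mu)^{-1}L\}\,\delta_z/\mu_z .
$$
This is a probability density with respect to $\mu$. Take $x=h_t^z$, where $z\sim\mu$ and $t$ is independent and exponential with rate $2$. By reversibility,
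$$
\mathbb E\,xx^T=\int_0^\infty2e^{-2t}\exp\{-2t\operatorname{diag}(\mu)^{-1}L\}\operatorname{diag}(\mu)^{-1}dt=M^{-1}.
$$

Write $h=h_t^z$ and $g_i=\sqrt{h_i}$. Up to sign, $u_e=a\delta_i-b\delta_j$ with $a\ge b\ge0$, and
$$
|u_e^Th|=|g_i\,u_e^Tg+bg_j(g_i-g_j)|\le g_i|u_e^Tg|+g_j\sqrt{ab}\,|g_i-g_j|.
$$
The last term is absent when $b=0$. By the Cauchy–Schwarz inequality,
$$
\Big(\sum_ew_e|u_e^Th|\Big)^2\le\Big(\sum_i\mu_ih_i\Big)(g^TMg+g^TLg)=1+2g^TLg .
$$
The entropy $\sum_i\mu_ih_i\log h_i$ is nonnegative and equals $\log(1/\mu_z)$ at $t=0$. Its derivative is
$$
-\sum_{i<j}|L_{ij}|(h_i-h_j)(\log h_i-\log h_j)\le-4g^TLg,
$$
where the sum runs over the connected component of $z$. Hence $4\int_0^\infty g^TLg\,dt\le\log(1/\mu_z)$, and
$$
\mathbb E(1+2g^TLg)\le1+\sum_z\mu_z\log(1/\mu_z)\le(2+2\log p)\|w\|^2 .
$$

For general signs we use the double cover of [10]. In $\mathbb R^{2p}$, with coordinates $(i,\pm)$, replace $u_e=a\delta_i+b\delta_j$ by the two vectors
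$$
u_e^\pm=|a|\,\delta_{(i,\pm\operatorname{sgn}a)}-|b|\,\delta_{(j,\mp\operatorname{sgn}b)},
$$
each of weight $w_e$. They form an attractive decomposition of a matrix $\widehat M$ that commutes with the exchange of $+$ and $-$. Let $(Py)_i=(y_{i,+}-y_{i,-})/\sqrt2$. Then $P\widehat M^{-1}P^T=M^{-1}$ and $P^Tu_e=(u_e^+-u_e^-)/\sqrt2$. If $y$ is the random vector constructed for $\widehat M$, then $x=Py$ has both required properties.

Finally, $\sum_{e,f}w_ew_f|u_e^TM^{-1}u_f|\le\kappa\|w\|^2$ for all positive $w$, and this bounds the norm of a symmetric nonnegative matrix. ∎

The main result of this section is deterministic.

**Theorem 3.2.** *Let $K,\widetilde K\in\mathcal M^\pm$ have inverses satisfying $\Sigma_U\preceq4\widetilde\Sigma_U$ for all $|U|\le2k$. Let $\lambda_j$ be the eigenvalues of $\widetilde K\Sigma$ and let $\mathcal E=\sum_j(\lambda_j-1)^2/\lambda_j$. Then for every $\Lambda\ge8$,*
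$$
\sum_{\lambda_j\ge\Lambda}\lambda_j\le C\Big(\frac{\mathcal E}{\Lambda^3}+\frac{p\log^3p}{k}\Big).
$$

*Proof.* Take a pair decomposition $\widetilde K=\sum_ev_ev_e^T=B^TB$, where $B$ has rows $v_e^T$. Put $\ell_e=(v_e^T\widetilde\Sigma v_e)^{1/2}$, so that $\|\ell\|^2=p$, and write $|y|_\ell=\sum_e\ell_e|y_e|$.

We first extend the hypothesis to all vectors by Maurey's sampling argument; compare [16]. Given $u=B^Ty$, draw the vector $|y|_\ell\operatorname{sgn}(y_e)v_e/\ell_e$ with probability $\ell_e|y_e|/|y|_\ell$. The average $\bar u$ of $k$ independent draws has mean $u$ and at most $2k$ nonzero entries. Therefore
$$
u^T\Sigma u\le\mathbb E\,\bar u^T\Sigma\bar u\le4\,\mathbb E\,\bar u^T\widetilde\Sigma\bar u\le4u^T\widetilde\Sigma u+4|y|_\ell^2/k.\tag{2}
$$

Let $\eta=1/\Lambda$, $\gamma=\eta/(1+\eta)$ and $M=K+\eta\widetilde K$. The vectors $\sqrt\eta\,v_e$ are part of a pair decomposition of $M$. By Lemma 3.1, the entrywise absolute value $|\Pi|$ of $\Pi=\eta BM^{-1}B^T$ has norm at most $\kappa$. So $w=(|\Pi|+\gamma I)\ell$ satisfies $\|w\|^2\le(\kappa+1)^2p$.

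Apply Lemma 3.1 again, with these weights and with arbitrarily small weights on the vectors coming from $K$. For the resulting $x$, put $y=(\Pi-\gamma I)Bx$. Then $|y|_\ell\le\sum_ew_e|v_e^Tx|$, and hence
$$
\mathbb E|y|_\ell^2\le C\kappa^3p/\eta .
$$

Here $u=B^Ty=\widetilde K(\eta M^{-1}\widetilde K-\gamma I)x$. In a basis where $K=I$ and $\widetilde K=\operatorname{diag}(\lambda_j)$, we have
$$
u_j=\frac{\eta\lambda_j(\lambda_j-1)}{(1+\eta)(1+\eta\lambda_j)}\,x_j,\qquad \mathbb E\,x_j^2=\frac1{1+\eta\lambda_j}.
$$
Taking expectations in (2) yields
$$
\sum_j\frac{\lambda_j(\lambda_j-4)(\lambda_j-1)^2}{(1+\lambda_j/\Lambda)^3}\le C\Lambda^3\frac{\kappa^3p}{k}.
$$
The terms with $\lambda_j<4$ sum to at least $-16\mathcal E$. All other terms are nonnegative, and each term with $\lambda_j\ge\Lambda$ is at least $\Lambda^3\lambda_j/24$. ∎

## 4. Testing with fewer observations than variables

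We fit a model on half of the sample and use it to whiten the other half. The whitened covariance matrix may retain some large eigenvalues, so we need a test for the identity that tolerates them. We obtain one from the Gram matrix statistic of [5], by letting large eigenvalues contribute linearly instead of quadratically.

**Proposition 4.1.** *Let $C\log p\le n\le p$, $\Lambda=8\sqrt{p/n}$ and $\rho\ge p/\sqrt n$. Suppose that $Y_1,\dots,Y_n\sim\mathcal N(0,A)$ are independent and that $A$ has eigenvalues $\lambda_j$. There is a test that rejects with probability at least $1-\alpha$ if $d(A,I)^2\ge C\rho$, and accepts with probability at least $1-\alpha/2$ if*
$$
|\operatorname{tr}A-p|\le\rho,\qquad\sum_{\lambda_j<\Lambda}(\lambda_j-1)^2+\Lambda\sum_{\lambda_j\ge\Lambda}\lambda_j\le\rho.\tag{3}
$$

*Proof.* Since $d^2<p$, we may assume that $\rho/p$ is below any given constant.

The Gram matrix $(Y_s^TY_t)$ equals $\sum_j\lambda_jg_jg_j^T$ with independent $g_j\sim\mathcal N(0,I_n)$. For $a\in\mathbb R^p$, let $G_a$ be $\sum_ja_jg_jg_j^T$ with its diagonal set to zero. Then $Z(a,b)=\operatorname{tr}(G_aG_b)/\{n(n-1)\}$ is a U-statistic, and Hoeffding's variance formula gives
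$$
\mathbb EZ(a,b)=a^Tb,\qquad\operatorname{Var}Z(a,b)\le\frac Cn\sum_ja_j^2b_j^2+\frac C{n^2}\|a\|^2\|b\|^2.\tag{4}
$$
By Bernstein's inequality and a net of the unit sphere, there is $C_0$ such that, for each fixed $a\in[0,2]^p$, we have $\|G_a\|\le R:=C_0\sqrt{np}$ with probability $1-\alpha/4$. Define
$$
H=\sup_{B=B^T,\ \|B\|\le R}\frac{2\operatorname{tr}(BG_\lambda)-\|B\|_F^2}{n(n-1)},\qquad\hat t=\frac1n\sum_s\|Y_s\|^2 .
$$
Note that $H$ is an explicit function of the eigenvalues of the observed matrix $G_\lambda$. We reject if $H>p+C_1\rho$ or $|\hat t-p|>C_1\rho$. The statistic $\hat t$ has mean $\operatorname{tr}A$ and variance $2\|\lambda\|^2/n$.

Suppose that (3) holds. Write $\lambda=a+b$, where $a$ keeps the entries below $\Lambda$ and $b$ keeps the others. With $\|\cdot\|_*$ denoting the nuclear norm,
$$
H\le Z(a,a)+\frac{2R\|G_b\|_*}{n(n-1)} .
$$
Now $\mathbb E\|G_b\|_*\le2n\sum_jb_j\le2n\rho/\Lambda$, so the last term has mean at most $C\rho$. Also $\|a\|^2\le p+4\rho$, and (4) gives $\operatorname{Var}Z(a,a)\le C(\Lambda^2p/n+p^2/n^2)\le C\rho^2$. Finally $\operatorname{Var}\hat t\le C(p+\rho^2)/n\le C\rho^2$. So the test accepts with probability $1-\alpha/2$ if $C_1$ is large. We fix such a $C_1$ and assume $C_1\rho\le p$.

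Now suppose that $d(A,I)^2\ge C\rho$, and let $C_2$ be a large constant. Assume first that $\|\lambda\|^2\ge C_2np$. By (4), $\|G_\lambda\|_F\ge n\|\lambda\|/2$ with probability $1-O(1/n)$. Choosing $B=RG_\lambda/\|G_\lambda\|_F$ gives $H>2p$, and the test rejects.

Assume next that $\|\lambda\|^2<C_2np$. Put $a_j=\min\{\lambda_j,2\}$. Choosing $B=G_a$ gives $H\ge Z(a,2\lambda-a)$ with probability $1-\alpha/4$. By (4), both $Z(a,2\lambda-a)$ and $\hat t$ have variance $O(p^2/n)=O(\rho^2)$. Moreover,
$$
\mathbb E\{Z(a,2\lambda-a)-2\hat t+p\}=\sum_{\lambda_j\le2}(\lambda_j-1)^2+\sum_{\lambda_j>2}(2\lambda_j-3)\ge d(A,I)^2 .
$$
Acceptance forces $H-2\hat t+p\le3C_1\rho$, which has probability at most $\alpha$ if $C$ is large. ∎

**Theorem 4.2.** *Let $n\le p$.*

1. *For both choices of $\mathcal C$, there is a test with separation $C\{p\sqrt{\log p/n}+(p/n)^{3/2}\log^4p\}$.*
2. *For $\mathcal C=\mathcal M$, there is a test with separation $Cp^{3/2}\sqrt{\log p}/n$ that requires only the $\mathrm{MTP}_2$ MLE and an eigenvalue decomposition.*

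*Proof.* We may assume $n\ge C\log p$, since otherwise both bounds exceed $p$. At the cost of constants, we may also assume that we have two independent samples of size $n$. Let $S$ be computed from the first.

For the first test, enumerate the matrices in $\mathcal C$ with rational entries. Let $\widetilde K$ be the first whose inverse satisfies (1) in place of $\Sigma$, and reject if there is none. Otherwise multiply the second sample by $\widetilde K^{1/2}$ and apply Proposition 4.1 to $A=\widetilde K^{1/2}\Sigma\widetilde K^{1/2}$. Since $d(A,I)\ge d(\Sigma,\mathcal C)$, it remains to verify (3) under the null hypothesis, on the event (1).

On that event $\widetilde K$ exists and the hypothesis of Theorem 3.2 holds. The $2\times2$ margins of $\Sigma$ and $\widetilde\Sigma$ are within a factor $1+3\varepsilon$ of each other. By Lemma 2.1, $\operatorname{tr}A$ and $\operatorname{tr}A^{-1}$ are within $3\varepsilon p$ of $p$, so
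$$
\mathcal E=\operatorname{tr}A+\operatorname{tr}A^{-1}-2p\le6\varepsilon p .
$$
The eigenvalues below $8$ contribute at most $8\mathcal E$ to (3). Put $\tau=p\log^3p/k$. For $x\ge8$, Theorem 3.2 gives
$$
\sum_{x\le\lambda_j<2x}\lambda_j^2\le2x\sum_{\lambda_j\ge x}\lambda_j\le C(\mathcal E/x^2+x\tau).
$$
Sum this over $x=8,16,32,\dots$ below $\Lambda$, and use it once more at $x=\Lambda$. We obtain (3) with $\rho=C(\varepsilon p+\Lambda\tau)$, which is the stated bound.

For the second test, let $\widetilde K$ be the MLE $\widehat K$. Its optimality conditions [15, 19] give $\widehat\Sigma_{ii}=S_{ii}$, $\widehat\Sigma_{ij}\ge S_{ij}$ and $\operatorname{tr}(\widehat KS)=p$. Under the null hypothesis and (1), Lemma 2.1 yields $|\operatorname{tr}A-p|\le2\varepsilon p$ and
$$
\operatorname{tr}A^{-1}=\operatorname{tr}(K\widehat\Sigma)\le\operatorname{tr}(KS)\le(1+\varepsilon)p .
$$
Thus $\mathcal E\le3\varepsilon p$, which is a form of the bound in [20]. Hence (3) holds with $\rho=C\Lambda\varepsilon p$. ∎

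## 5. Lower bounds

In each construction we give two priors. The first is supported on $\mathcal M$. Under the second, $d(\Sigma,\mathcal M^\pm)^2\ge\rho$ with probability $1-o(1)$. If the two resulting laws of the sample are $o(1)$ apart in total variation, then $\rho^*\ge\rho$ for both choices of $\mathcal C$ and large $p$. All limits are as $p\to\infty$, uniformly in $n$.

### 5.1. Distance to the model and extrapolation

For a symmetric matrix $X$, let
$$
\beta(X)^2=\min_{\xi\in\{\pm1\}^p}\sum_{i\ne j}(\xi_i\xi_jX_{ij})_+^2 .
$$
The function $\beta$ is $1$-Lipschitz in the Frobenius norm.

**Lemma 5.1.** *If $K_0=\Sigma^{-1}\preceq2I$, then $d(\Sigma,\mathcal M^\pm)^2\ge\beta(K_0)^2/540$.*

*Proof.* After sign changes it suffices to consider $K\in\mathcal M$. Put $d=d(K_0,K)$ and $U=\{i:K_{ii}>8\}$.

Scaled to unit diagonal, $K_U$ has eigenvalues in $(0,2]$ with mean one, so at least a third of them are at least $1/2$. Hence $K_U\succeq4I\succeq2(K_0)_U$ on a subspace of dimension at least $|U|/3$. This gives $d^2\ge|U|/27$.

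On the complement of $U$ we have $(K+K_0)_{U^c}\preceq18I$, so $\|(K-K_0)_{U^c}\|_F\le18d$. The rows of $K_0$ have norm at most $2$. Therefore $\sum_{i\ne j}((K_0)_{ij})_+^2\le324d^2+8|U|\le540d^2$. ∎

From now on $D=\lceil6\log_2p\rceil$ and $Q=4D^2$.

**Lemma 5.2.** *Let $\mathcal T\subset[0,1]$ be finite, with every point of $[0,1]$ within $1/Q$ of $\mathcal T$. There is a signed measure $\sigma$ on $\mathcal T$, of total variation at most $2$, such that $\int f\,d\sigma=f(0)$ for all polynomials $f$ of degree at most $D$.*

*Proof.* Markov's inequality $\max_{[0,1]}|f'|\le2D^2\max_{[0,1]}|f|$ gives $|f(0)|\le2\max_{\mathcal T}|f|$. Now apply the Hahn–Banach theorem. ∎

Write $\sigma=\sigma_+-\sigma_-$, and let $\omega$ be the mass of $\sigma_+$. Since $\sigma$ has total mass one,
$$
\nu_0=\sigma_+/\omega,\qquad\nu_1=(\text{unit mass at }0+\sigma_-)/\omega\tag{5}
$$
are probability measures, and their first $D$ moments agree. Such priors are a standard tool for cone hypotheses and nonsmooth functionals [2, 4, 12].

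### 5.2. Perturbing single entries

The first construction transfers the argument for the orthant in [2, 12] to concentration matrices.

**Proposition 5.3.** *If $n\ge\sqrt p$, then $\rho^*(n,p)\ge c\min\{p/\sqrt n,\;p^2/n\}/\log^4p$.*

*Proof.* Let $m=\min\{p,\lfloor\sqrt n\rfloor\}$ and $s=1/(16\sqrt n)$, and fix $\lfloor p/m\rfloor$ disjoint blocks of size $m$. Put $K_{ii}=1$ and $K_{ij}=s(1/Q-t_{ij})$ for pairs within a block, and let all other entries be zero. The $t_{ij}$, $i<j$, are independent with law $\nu_0$ or $\nu_1$, built from $\mathcal T=\{1/Q,2/Q,\dots,1\}$. Always $\|K-I\|\le1/16$, and under $\nu_0$ we have $K\in\mathcal M$.

Change the law of one $t_{ij}$ at a time, conditioning on the others. With $x=-st_{ij}$, the density of the sample is
$$
f_0\exp\Big\{-x\sum_{l=1}^nX_{li}X_{lj}-n\psi(x)\Big\},\qquad\psi(x)=-\tfrac12\log\det\{I+x\Sigma_0(\delta_i\delta_j^T+\delta_j\delta_i^T)\},
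$$
where $f_0$ and $\Sigma_0$ correspond to $t_{ij}=0$. This is an analytic $L^1$-valued function of complex $t_{ij}$ with $|t_{ij}|\le2$. Its norm is $\exp\{n(\psi(\operatorname{Re}x)-\operatorname{Re}\psi(x))\}\le e^{Cn|x|^2}\le C$. By Cauchy's estimates, it is within $C2^{-D}$ of a polynomial of degree $D$ on $[0,1]$. The two laws of the sample thus differ by at most $Cp^22^{-D}=o(1)$.

Under $\nu_1$ we have $\mathbb E(K_{ij})_+\ge s/(2Q)$. Also $\mathbb EK_{ij}\le0$, since the first moments match. So for every sign vector $\xi$, the independent variables $(\xi_i\xi_jK_{ij})_+\in[0,s]$ have mean at least $s/(2Q)$, and there are at least $pm/8$ of them. As $m/Q^2\to\infty$, Hoeffding's inequality and a union bound show that their average is at least $s/(4Q)$ for all $2^p$ vectors $\xi$, with probability $1-o(1)$. Then $\beta(K)^2\ge cpms^2/Q^2$, and Lemma 5.1 applies. ∎

### 5.3. Hidden blocks

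We now make Example 1.3 rigorous. A block of variables that violates total positivity will be imitated by a signed mixture of blocks with $J$ latent factors. The mixture comes from extrapolating to $1/J=0$. Markov's inequality is used with a reciprocal integer parameter in a similar way in [6].

**Theorem 5.4.** *If $p^{1/4}\le n\le p^{1/2}$, then $\rho^*(n,p)\ge c\min\{p,\;(p/n)^{3/2}/\log^{34}p\}$.*

*Proof.* For small absolute constants $c_1,c_2$, put
$$
N=\lceil\sqrt{p/n}\,\rceil,\quad q=\frac1{8N},\quad r=\lceil\sqrt{np}\,\rceil,\quad a=\frac{c_1}n,\quad\theta=\min\Big\{c_2,\frac{a\sqrt r}{\log^{17}p}\Big\},\quad s=\frac\theta{\sqrt r}.
$$
Then $pq^2\le n$, $q\le n^{-1/2}$, $r\ge n$ and $s\le a/\log^{17}p$. It suffices to prove $\rho^*\ge cp\theta^2$.

By an *array* we mean a random matrix
$$
\Delta_{uv}=\theta\,(V_u^TV_v/r-1_{\{u=v\}}),\qquad V_u\sim\mathcal N(0,I_r)\text{ independent}.
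$$
By Bernstein's inequality, $\mathbb P(|\Delta_{uv}|>s\log^2p)\le2e^{-c\log^4p}$.

Assign each variable independently to one of $N$ blocks, with probability $q$ each, or to a *pool*, with probability $7/8$. Every block has a type, and different blocks are generated independently. Below, the $E_i$ are independent standard normal variables.

* **Type $(J,t)$**, for $J\in\{Q,\dots,Q^2\}$ and $t\in\{1/Q,\dots,1\}$. Draw a $J\times J$ array conditioned on $\max|\Delta_{uv}|\le s\log^2p$, and let $\Gamma=a(\mathbf 1\mathbf 1^T+tI)+\Delta$. Give each member $i$ an independent uniform label $z_i\in\{1,\dots,J\}$. Then $X_i=F_{z_i}+E_i$ with $F\sim\mathcal N(0,\Gamma)$. The *center* of the block is $\bar F=J^{-1}\sum_jF_j$.
* **Type $*$.** Draw an array indexed by the members. The block is the sum of an $\mathcal N(0,I+\Delta)$ vector and $\bar F\mathbf 1$, with an independent center $\bar F\sim\mathcal N(0,a)$.

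In the pool, $X_i=F_0+E_i$, where $F_0=-\frac{8q}7\sum_{l=1}^N\bar F^{(l)}$ and $\bar F^{(l)}$ is the center of block $l$. Finally, one independent standard normal variable $Z_0$ is added to all coordinates. Memberships, types, arrays and labels determine $\Sigma$. The remaining variables are drawn afresh for each observation.

Lemma 5.2 applies both to the values of $t$ and to the values of $Q/J$. Let $\sigma$ be the product of the two signed measures; it has total variation at most $4$. Draw the types independently from $\nu_0$ or $\nu_1$ as in (5), with type $*$ in the role of the point $0$. Under $\nu_1$, type $*$ has probability at least $2/5$.

**Step 1: the first prior is supported on $\mathcal M$.** For large $p$,
$$
\|\Delta\|\le Q^2s\log^2p\le\frac a{8Q^5}\le\frac{at^2}{8J^{3/2}} .
$$
So $\Gamma\succ0$, and $\Gamma^{-1}$ is within $1/(4aJ^{3/2})$ in operator norm of $(at)^{-1}\{I-\mathbf 1\mathbf 1^T/(t+J)\}$. Therefore $\Gamma^{-1}$ has negative off-diagonal entries and row sums in $[1/(4aJ),\,5/(4aJ)]$.

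Let $y$ collect all factors, including $F_0$, each with $Z_0$ added. Let $\Omega$ be block diagonal with the blocks $\Gamma^{-1}$ and a zero for $F_0$. Put $\pi_0=7/8$, and $\pi_u=q/J$ for a factor $u$ in a block of type $(J,t)$. Then $Z_0=\pi^Ty$, and $y$ has concentration matrix
$$
\Omega-\pi(\Omega\mathbf 1)^T-(\Omega\mathbf 1)\pi^T+(1+\mathbf 1^T\Omega\mathbf 1)\pi\pi^T .
$$
For $u\ne0$ we have $\pi_u(1+\mathbf 1^T\Omega\mathbf 1)\le2Nq/(aJ)\le(\Omega\mathbf 1)_u$, so this is an M-matrix. Each observed variable is a coordinate of $y$ plus independent noise. Hence $(X,y)$ is $\mathrm{MTP}_2$, and so is its margin $X$.

**Step 2: the second prior is far from $\mathcal M^\pm$.** With probability $1-o(1)$, there are at least $N/5$ blocks of type $*$, and each of them has a size $b\in[cr,r]$ and an array with
$$
\|\Delta\|\le8\theta,\qquad\sum_{i\ne j}|\Delta_{ij}|\ge cb^2s .
$$
The first inequality follows from [7]. The second fails with probability $O(1/b)$ by Chebyshev's inequality for a U-statistic, and $N/b=O(1/n)$.

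For every sign vector $\xi$,
$$
2\sum_{i\ne j}(-\xi_i\xi_j\Delta_{ij})_+\ge cb^2s-2b\|\Delta\|\ge cb^2s/2 .
$$
So $\beta(-\Delta)\ge c\theta\sqrt b$. Also $\|(I+\Delta)^{-1}-I+\Delta\|_F\le128\theta^2\sqrt b$. For small $c_2$ we get $\beta((I+\Delta)^{-1})\ge c\theta\sqrt b$.

Let $K_0$ be block diagonal, equal to $(I+\Delta)^{-1}$ on blocks of type $*$ and to the identity elsewhere. Then $K_0\preceq2I$ and $\beta(K_0)^2\ge cp\theta^2$. The matrix $\Sigma-K_0^{-1}$ is positive semidefinite of rank at most $NQ^2+1$. Thus $\Sigma^{-1}\preceq2I$ and
$$
\|K_0-\Sigma^{-1}\|_F^2\le4(NQ^2+1)=o(p\theta^2).
$$
Lemma 5.1 gives $d(\Sigma,\mathcal M^\pm)^2\ge cp\theta^2$.

**Step 3: reduction to one block.** We may omit $Z_0$, since adding it cannot increase total variation. From now on, each $X_i$ and each factor denotes the vector in $\mathbb R^n$ of its values in the sample.

Change the law of the type of one block at a time. Condition on the memberships, types and all variables of the other blocks. Each of the remaining $m\le p$ variables lies in the given block with probability $q'=q/(q+7/8)$, independently, and otherwise in the pool. The vector
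$$
\zeta=q'\bar F+(1-q')F_0=-q'\sum_{\text{other }l}\bar F^{(l)}
$$
is fixed by the conditioning. Every center has variance at most $3a$ per coordinate. So $\|\zeta\|^2\le3c_1q\le n^{-1/2}$, except with probability $e^{-cn}$. Assume this bound, and subtract $\zeta$ from the $m$ vectors $X_i$. The pool is then centered at $-\tilde q(\bar F-\zeta)$, where $\tilde q=8q/7$.

Let $P_*$ and $P_{J,t}$ be the resulting laws on $\mathbb R^{n\times m}$. As there are $N\le p$ blocks, it suffices to show
$$
\Big\|P_*-\int P_{J,t}\,d\sigma\Big\|_1=O(p^{-3}).\tag{6}
$$

For type $*$ we can write $X_i=\bar F+\sqrt{1-\theta}\,E_i+\sqrt{\theta/r}\,\Xi^TV_i$, with a standard Gaussian $r\times n$ matrix $\Xi$. For this type put $J=1$, $F_1=\bar F$ and $G=\theta(\Xi^T\Xi/r-I_n)$. For the other types put $G=0$. In all cases, given $(F,G)$, the $m$ vectors are independent with common law
$$
\frac{q'}J\sum_{j=1}^J\mathcal N(F_j-\zeta,\,I+G)+(1-q')\,\mathcal N(-\tilde q(\bar F-\zeta),\,I).\tag{7}
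$$
This mixture has mean zero, which is the purpose of our choice of $F_0$.

Let $\mathcal G$ be the event that $\|G\|\le8s\sqrt n$ and $\|F_j\|^2\le6an$ for all $j$. It fails with probability at most $CQ^2e^{-cn}$. Let $L_*$ and $L_{J,t}$ be the densities, relative to the standard Gaussian measure, of the parts of $P_*$ and $P_{J,t}$ that come from $\mathcal G$. To prove (6), we show that $L_*-\int L_{J,t}\,d\sigma$ has $L^2$-norm $O(p^{-3})$, by expanding it in orthonormal Hermite polynomials.

**Step 4: degrees at most $D$.** First ignore both $\mathcal G$ and the conditioning of the array, and define moments formally by Wick's formula.

Fix the memberships. For type $(J,t)$ the means do not depend on $(J,t)$. Apart from the unit noise, the covariance of two variables in one observation is
$$
\Gamma_{z_iz_j},\qquad-\tilde q\,\mathbb E_z\Gamma_{z_iz},\qquad\text{or}\qquad\tilde q^2\,\mathbb E_{z,z'}\Gamma_{zz'},
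$$
according as two, one or none of them lie in the block. Here $z,z'$ are fresh uniform labels. A moment of order at most $D$ is thus a linear combination, with coefficients free of $(J,t)$, of expected products of entries of $\Gamma$ indexed by $h\le D$ independent labels.

A given pattern of coincidences among the labels, with $l$ classes, has probability $J(J-1)\cdots(J-l+1)/J^h$. Given the pattern, the expected product is a polynomial in $t$ that does not depend on $J$, because the array is exchangeable. So the moment is a polynomial of degree at most $D$ in each of $1/J$ and $t$.

At $1/J=t=0$, only the pattern with distinct labels remains, and $\Gamma_{uv}$ becomes $a+\Delta_{uv}$. A fresh label $u$ occurs in exactly one factor, which is off-diagonal. Integrating out $V_u$ replaces that factor by $a$. The three covariances therefore become $a+\Delta_{ij}$, $-\tilde qa$ and $\tilde q^2a$, which are those of type $*$. By the choice of $\sigma$, the formal moments of $P_*-\int P_{J,t}\,d\sigma$ up to order $D$ vanish.

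The events we ignored have probability at most $e^{-c\log^4p}$. A Hermite polynomial of degree at most $D$ in the data has second moment at most $(CD)^{CD}$. The same holds for its Wick expression, as a polynomial in the array. By the Cauchy–Schwarz inequality, restoring the events changes each Hermite coefficient by at most $(CD)^{CD}e^{-c\log^4p}$. There are at most $(np+1)^D=e^{O(\log^2p)}$ coefficients, so their total contribution is $O(p^{-3})$.

**Step 5: degrees above $D$.** Let $L$ be any one of the densities. Define $\widetilde L$ in the same way, but with all means in (7) multiplied by $\sqrt2$ and with $G$ replaced by $\widetilde G=2G$. The law $\mathcal N(y,I+G)$ has Hermite generating function $\exp(x^Ty+\frac12x^TGx)$, so this multiplies the component of degree $j$ by $2^{j/2}$. Since $2^{-D/2}\le p^{-3}$, it is enough to prove $\|\widetilde L\|_2\le C$.

Put $Y_j=\sqrt2(F_j-\zeta)$, with average $\bar Y$. On $\mathcal G$ we have $\|Y_j\|\le1$ and $\|\widetilde G\|\le n^{-1/2}$.

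Let $\mathcal K$ be the $L^2$ inner product of the relative densities of $\mathcal N(y,I+B)$ and $\mathcal N(y',I+B')$. Gaussian integration gives
$$
\log\mathcal K=-\tfrac12\log\det(I-BB')+y^Ty'+\tfrac12y^TB'y+\tfrac12(y'+B'y)^T(I-BB')^{-1}B(y'+B'y).
$$
For $\|y\|,\|y'\|\le1$ and $\|B\|,\|B'\|\le n^{-1/2}$, it follows that
$$
|\mathcal K-1-y^Ty'|\le C\{(y^Ty')^2+|\operatorname{tr}BB'|+|y^TB'y|+|y'^TBy'|+1/n\}.
$$
The term $1/n$ can be omitted if $B=0$ or $B'=0$.

Apply this to the components of two independent copies of the modified mixture (7), the second marked by primes. The terms $y^Ty'$ cancel, because the mixtures have mean zero. Pairs of block components have total weight $q'^2$, and every pair involving the pool carries a factor $\tilde q^2$. So the inner product of the two mixtures is at most $1+Cq^2(Z+1/n)$, where
$$
Z=\frac1{J^2}\sum_{j,l}(Y_j^TY_l')^2+|\operatorname{tr}\widetilde G\widetilde G'|+|\bar Y^T\widetilde G'\bar Y|+|\bar Y'^T\widetilde G\bar Y'| .
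$$
As $mq^2\le n$,
$$
\|\widetilde L\|_2^2\le C\,\mathbb E\big[1_{\mathcal G}1_{\mathcal G'}e^{CnZ}\big],
$$
with $C$ independent of $c_1$. By the inequalities of Hölder and Jensen, we may treat the terms of $Z$ separately.

For the first term, write
$$
Y_j^TY_l'=\sqrt2F_j^TY_l'-2\zeta^TF_l'+2\|\zeta\|^2 .
$$
The last summand is at most $2/\sqrt n$. The second is centered Gaussian with variance at most $Cc_1/n$, and so is the first, conditionally on $Y_l'$ with $\|Y_l'\|\le1$. The exponential moment is therefore bounded if $c_1$ is small.

Conditionally on one of the two copies, each remaining term has the form $|\operatorname{tr}(\widetilde GB)|$ with $\|B\|_F\le1$. The moment generating function of a Gaussian quadratic form gives
$$
\mathbb E\,e^{x\operatorname{tr}(\widetilde GB)}\le e^{Cx^2s^2}\qquad\text{for }|x|\theta/r\le1/8 .
$$
This applies for $|x|=O(n)$ and is bounded there, because $ns\to0$. Hence $\|\widetilde L\|_2\le C$, which proves (6) and the theorem. ∎

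*Proof of Theorem 1.1.* The upper bound follows from Proposition 2.2, Theorem 4.2 and the trivial bound $\rho^*\le p$. The lower bounds follow from Proposition 5.3 for $n\ge p^{1/2}$ and from Theorem 5.4 for $p^{1/4}\le n\le p^{1/2}$. For smaller $n$, use that $\rho^*$ is nonincreasing in $n$. Finally, the minimum in Theorem 5.4 equals $p$ when $n\le p^{1/3}/\log^{23}p$. ∎

## 6. Discussion

For $\log p\ll n\le p^{1/3}/\log^{23}p$, the $\mathrm{MTP}_2$ MLE is consistent per variable if the model holds, but no test can rule out violations in a constant fraction of all directions. In that range the assumption must be justified by knowledge other than the sample. These are worst-case statements, and particular violations, such as one strongly negative correlation under $\mathcal C=\mathcal M$, are much easier to detect.

The main open question is computational. The optimal test for $n<p$ examines all margins of size about $n/\log p$. The test based on the MLE needs about $p^{1/2}$ observations to detect violations of order $p$, rather than $p^{1/3}$. The hidden blocks of Section 5 resemble planted cliques, which suggests that $p^{1/2}$ may be the threshold for polynomial-time tests. We have not proved this. We also do not know the exact logarithmic factors, or the corresponding rates for ferromagnetic Ising models.
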